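# Round-Robin Fair Clustering Revisited: A Tight Lower Bound for Few Clusters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how much the round-robin algorithm FRAC$_{OE}$ for $\boldsymbol\tau$-ratio fair clustering can lose when there are many points and few clusters. For every fixed $p\ge1$ and $\varepsilon>0$, we construct instances in general metric spaces, with $n$ points and $k=O(\log n)$ clusters, on which its $L_p$ cost is at least $n^{e\ln2-1/p-\varepsilon}$ times that of the best fair assignment to the same initial centers. The bound holds however the centers are ordered in each round. The limiting exponent is about $0.884$ for $k$-median and $1.384$ for the square root of the $k$-means cost.

We then prove that this exponent is optimal. Against the same benchmark, an explicit order achieves ratio $k^{O(\log k)}n^{e\ln2-1/p}$, and a random order achieves expected ratio $2^{o(k)}n^{e\ln2-1/p}$.

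## KEYWORDS

Clustering; Fairness; Round Robin; Lower Bounds

## 1 INTRODUCTION

A company that divides its employees among a few branches may want short commutes and a share of every demographic group in every branch. Group fair clustering, initiated by Chierichetti et al. [5], studies such requirements. Gupta et al. [7, 8] formalize this one as $\boldsymbol\tau$-ratio fairness and enforce it with an algorithm called FRAC$_{OE}$. It computes unconstrained centers and then lets them take turns picking their nearest remaining point. They state a guarantee exponential in the number $k$ of clusters and conjecture that it can be made constant [8]. Since $k$ is usually far smaller than the number $n$ of points, we ask what such an algorithm can guarantee in that regime.

The closest results concern metric matching and the objective $p=1$. With one point per center, greedy picking has ratio $2^k-1$ in the worst order [9] and expected ratio at most $k$ in a random order [3]. Charikar et al. [4] recently proved a lower bound of $\Omega(k/\sqrt{\log k})$ for the random order. They also showed that Probabilistic Serial [1], the continuous analogue of round robin, has ratio $\Theta((10/9)^{k/2})$.

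These results leave our question open for two reasons. First, the one-round bounds have as many centers as points. Second, the exponential example needs exponentially fine subdivision. Each of its layers doubles a distance and multiplies the remaining time by $5/9$. Discretizing it with $n$ points can therefore give only the exponent $\ln2/\ln(9/5)-1/p\approx1.179-1/p$.

This paper raises that exponent to $e\ln2-1/p\approx1.884-1/p$, using only $O(\log n)$ centers in a general metric (Theorem 1). The example defeats every choice of orders, every constant-factor unconstrained algorithm, and the final recomputation of centers. We then show that the exponent cannot be raised further (Theorem 2). This holds for $k\le2^{o(\sqrt{\log n})}$ under a suitable order, and for $k=O(\log n)$ under the random order of [7].

Our example builds on the doubling cascade of [9]. Branching and pruning such a cascade appear in [4]. The constant $e$ is the one in the height of random recursive trees [6, 11], and the idea that a bounded population can nearly match the speed of a branching process is familiar from [2]. Our contributions are an exact realization that is independent of the order and uses few centers, and the matching upper bound.

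## 2 THE MODEL

Let $X$ be a multiset of $n$ points in a metric space with distance $d$, divided into groups of sizes $n_1,\dots,n_m$. Let $k\ge2$ and $1\le p<\infty$. An assignment $\phi$ to $k$ centers $C$ costs $(\sum_x d(x,\phi(x))^p)^{1/p}$. It is **$\boldsymbol\tau$-ratio fair** if every center receives at least $q_a=\tau_an_a$ points of each group $a$. Here $\tau_a\le1/k$ and $q_a$ is an integer. We write $\mathrm{OPT}(C)$ for the least cost of a fair assignment to $C$, and put
$$\kappa=e\ln2 .$$

FRAC$_{OE}$ starts from an $\alpha$-approximate unconstrained ("vanilla") solution $C$, with every point assigned to a nearest center. If this assignment is fair, it is returned. Otherwise, $q_a$ rounds are played for each group $a$. In each round, every center picks a nearest remaining point of that group. Unpicked points keep their vanilla centers, and the centers are then recomputed. We write $\mathrm{RR}(C)$ for the cost before recomputation.

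The algorithm of [7] repeats one uniformly random order in all rounds. More generally, a **schedule** may use any order in each round, chosen with full knowledge of the instance. We number rounds backwards, so that each center has $r$ picks left at the start of round $r$.

Our benchmark is $\mathrm{OPT}(C)$. A lower bound against it also holds against the optimal fair clustering. No upper bound against the latter is possible, as the next lemma shows. Lawless and Günlük [10] observed the same difficulty for a related constraint.

**Lemma 1.** *For $k=3$, the ratio of FRAC$_{OE}$ to the optimal fair clustering is unbounded. In particular, Theorem 1 of [7] does not hold as stated.*

*Proof.* Take one group $0,0,0,0,D,D+1$ on the line, with $\tau=1/3$. The vanilla centers must be $0,D,D+1$. The center at $D$ picks $D$ and then $0$, so the cost is at least $D/2$ after any recomputation. The fair clustering $\{0,0\},\{0,0\},\{D,D+1\}$ costs at most $1$. ∎

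The next lemma is a standard monotonicity property of greedy picking.

**Lemma 2.** *Consider a $q$-round run on a set of points, and a subset $Y$ of $kq$ of them. There is a run on $Y$ with the same orders in which every pick is at least as distant as in the original run.*

*Proof.* We maintain that all points remaining in the second run also remain in the first. If the first run picks a point still available in the second, the second picks it too. Otherwise the second picks any nearest point available to it. The invariant is preserved and implies the claim. ∎

## 3 PROPOSED INSTANCE: A HARMONIC CASCADE

**Theorem 1.** *Fix $p\ge1$, $\alpha\ge1$, $m\ge1$ and $\varepsilon>0$. There are metric instances with $m$ groups, $\tau_a=1/k$, arbitrarily large $n$ and $k=O(\log n)$ with the following property. For every $\alpha$-approximate vanilla solution $C$, every schedule and every recomputation of centers, FRAC$_{OE}$ costs at least*
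$$n^{\kappa-1/p-\varepsilon}\cdot\mathrm{OPT}(C).$$

The points occupy $k+1$ locations of a shortest-path metric. Centers may be chosen from any metric space containing it, such as $\mathbb R^{k+1}$ with the maximum norm.

In the construction, a team of centers with no nearby points takes points from a fresh center. That center then runs out early and must travel almost twice as far as the team did. Teams have sizes $B-1,\dots,1$, which makes every supply run out exactly at the end of a round.

### 3.1 Construction

Let $S_j(B)$ be the $j$-th elementary symmetric polynomial in $1,\frac12,\dots,\frac1{B-1}$.

**Lemma 3.** *Fix $0<c<e$ and let $j=\lfloor c\ln B\rfloor$. Then $S_j(B)\ge1$ for all large $B$.*

*Proof.* Choose $j$ distinct indices one at a time. At every step, the reciprocals of the unused indices sum to at least $\ln B-1-\ln j$. Hence $j!\,S_j(B)\ge(\ln B-1-\ln j)^j$. Since $j!\le ej(j/e)^j$,
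$$S_j(B)\ge\frac1{ej}\left(\frac{e(\ln B-1-\ln j)}{j}\right)^j .$$
The expression in parentheses tends to $e/c>1$. ∎

By Lemma 3, we can fix integers $B\ge3$ and $j\ge1$, and a real $\lambda\in[\sqrt2,2)$, such that
$$S_j(B)\ge1,\qquad \frac{j\ln\lambda}{\ln B}>\kappa-\frac\varepsilon2. \tag{1}$$
Put $W=(B-1)!$. Algorithm 1 builds a directed graph on a *depot* $z$ and a set of *sites*. Only the parameter $h$ will grow.

**Algorithm 1: Cascade$(B,j,h)$**

```
Create the depot z and W active sites of level 0 (the roots).
for epoch t ← 1 to h do
    u ← B^(h−t)
    for i ← B−1 down to 1 do        // phase: rounds (i+1)u ≥ r > iu
        Split the active sites of each level into teams of size i.
        For each team, of level s, create a site of level s+1
            and an arc to it from every member of the team.
        Make the new sites active as well.
    end
    If t < h, keep W active sites of level tj. If t = h, keep none.
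    Retire every other active site and give it an arc to z.
end
```

**Lemma 4.** *Algorithm 1 is well defined and creates $k=W+hW(B-1)$ sites and $O(h)$ arcs.*

*Proof.* An epoch starts with $W$ active sites of one level. Suppose the phases with team sizes in a set $I$ are complete. By induction, the number of active sites $b$ levels above the starting level is
$$\sum_{J\subseteq I,\ |J|=b}\ \frac{W}{\prod_{i'\in J}i'} .$$
Every term is divisible by the next team size $i\notin I$, so the teams can be formed. At the end of the epoch, there are $WS_j(B)\ge W$ active sites $j$ levels higher. The total number of active sites is $W\prod_{i<B}(1+1/i)=WB$. Each site receives at most $2B$ outgoing arcs, since it is active in at most two epochs. ∎

**Distances.** Number the arcs $1,\dots,N$ in order of creation, and put $\Delta=(2/\lambda-1)/(N+1)$. If arc $b$ leaves a site of level $s$, it has length $(1+b\Delta)\lambda^s$. This length lies in
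$$[\lambda^s,\ 2\lambda^{s-1}-\Delta]. \tag{2}$$
Distances are shortest-path distances, ignoring directions. Distinct locations are at least $1$ apart.

**Points.** Put $q_0=B^h$ and $q=q_0+\lceil(5\alpha/\Delta)^pWq_0\rceil$. Every group has $q-q_0$ points at each root, $q$ points at each other site, and $Wq_0$ points at the depot. Thus every group has $kq$ points, and $n=mkq=B^hh^{O(1)}$.

### 3.2 Analysis

Suppose for now that there is one center at each site. Consider the following plan for each group.

- A root picks at its own location in rounds $r>q_0$. A site created in the phase with parameters $u,i$ does so in rounds $r>iu$.
- During a phase, each team member picks at the site created by its team.
- A retired site picks at the depot in all remaining rounds.

A site created in phase $(u,i)$ takes $q-iu$ of its own points, and its team takes the other $iu$. So the plan uses the points of every site exactly, and a site is empty when its center begins to pick elsewhere. The plan makes $kq$ picks in total, so it also uses the depot exactly.

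**Lemma 5.** *Every schedule follows the plan. This remains true if each center is moved by less than $\Delta/2$.*

*Proof.* Suppose the plan has been followed so far. The planned point is then available. It suffices to show that every other location that was nonempty at the start of the round is farther from the picking site $v$ by at least $\Delta$. This is clear if $v$ picks at its own location.

Otherwise $v$ was empty at the start of the round. Let $s$ be its level. By (2), its current arc has length at most $2\lambda^{s-1}-\Delta$. Consider a path from $v$ to a nonempty location other than the planned one. There are four cases.

1. *The path starts along the current arc.* It needs another edge, of length at least $1$.
2. *It starts along a later arc leaving $v$.* That arc is already longer by at least $\Delta$.
3. *It starts along an earlier arc leaving $v$.* It reaches an empty site of level $s+1$ and must continue. Its length is at least $2\lambda^s$.
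4. *It starts backwards along an arc.* The tail of an arc entering an empty site is also empty. So the path descends to some level $b<s$ and then follows an arc forwards. Since $2\lambda^b\ge\lambda^{b+1}$, its length is at least $\lambda^{s-1}+\dots+\lambda^b+\lambda^b\ge2\lambda^{s-1}$.

Each case gives the required margin. ∎

*Proof of Theorem 1.* Place a center at every site and divide the depot equally among the roots. This clustering is fair, and the $p$-th power of its cost is at most $2^pmWq_0$.

Let $C$ be an $\alpha$-approximate vanilla solution. If some site had no center at distance less than $\Delta/2$, its points would contribute at least
$$m(q-q_0)(\Delta/2)^p>\alpha^p2^pmWq_0,$$
which is impossible. So each site has exactly one such center. Keeping the vanilla assignment at the sites and dividing the depot among the roots gives
$$\mathrm{OPT}(C)^p\le(\alpha^p2^p+3^p)mWq_0=O(B^h).$$

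The shortest arc into the depot leaves a root, and it is shorter than every other such arc by at least $\Delta$. The vanilla assignment therefore gives the whole depot to one root. The other roots miss their quotas, so the rounds are played.

By Lemma 5, the cluster of a site $v$ of level $jh$ contains a point at $v$ and a point at $z$. Every edge at $v$ has length at least $\lambda^{jh-1}$. Wherever this cluster's center is placed, the cost is at least $\lambda^{jh-1}/2$. The ratio is thus $\Omega(\lambda^{jh}B^{-h/p})$. Now use (1), $n=B^hh^{O(1)}$ and $k=O(h)$. ∎

## 4 TIGHTNESS OF THE EXPONENT

For $y>0$, join two centers if their distance is at most $2y$, and call the connected components **$y$-components**. Over all $y$, and together with the singletons, these sets form the single-linkage tree. The **linkage order** lists the centers by a depth-first traversal that visits children in nondecreasing order of size. It has the following property:

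> If $A'\subseteq A$ are components and $|A'|>|A|/2$, then all of $A\setminus A'$ precedes $A'$.

Indeed, on the tree path from $A$ down to $A'$, each node below $A$ is the largest child of its parent.

**Theorem 2.** *For every metric instance, every set $C$ of $k$ centers, every $\boldsymbol\tau$ and every $1\le p<\infty$:*

1. *repeating the linkage order gives $\mathrm{RR}(C)\le k^{O(\log k)}\,n^{\kappa-1/p}\,\mathrm{OPT}(C)$;*
2. *repeating one uniformly random order gives $\mathbb E\,\mathrm{RR}(C)\le2^{o(k)}\,n^{\kappa-1/p}\,\mathrm{OPT}(C)$.*

Consequently, the exponent in Theorem 1 cannot be raised above $\kappa-1/p$, even with $2^{o(\sqrt{\log n})}$ centers.

### 4.1 The quantity to be bounded

Fix an optimal fair assignment and one group, with quota $q\ge1$. By Lemma 2, we may keep only $q$ of its points from each optimal cluster. Let $P$ be the sum of the $p$-th powers of their optimal distances, and define
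$$\Phi(r)=P\,(q/r)^{p\kappa-1}.$$
This is at least $P$ for $r\le q$, and it grows as the run proceeds.

At any moment, the *demand* of a center is its number of remaining picks. Its *radius* is its distance to the nearest remaining point, and never decreases.

The *neighborhood* of a $y$-component consists of the points within distance $y$ of one of its centers. Different $y$-components have disjoint neighborhoods. A point in none of them is *$y$-far*, and there are at most $P/y^p$ such points.

The **excess** of a $y$-component is the number of remaining points in its neighborhood, minus the total demand of those of its centers that have radius at most $y$.

For a repeated order, let $\ell$ be the maximum length of a subsequence whose distances from some one center strictly increase. We use $L(M)=\lceil\log_2(32k^2)\rceil$ for the linkage order, and $L(M)=\min\{\ell,M\}$ for any other order. For a sufficiently large absolute constant $c$, define the nondecreasing function
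$$F(0)=1,\qquad F(M)=\big(k\,2^{L(M)}\big)^{cp}\,F(\lfloor M/2\rfloor).$$

**Proposition 1.** *Throughout round $r$, every $y$-component with $M$ centers has excess at most $F(M)\Phi(r)/y^p$.*

We prove this by induction on $M$, using a heavy–light split in the spirit of [12]. Fix a $y$-component $A$ with $M$ centers.

### 4.2 Levels and pushes

Call a component contained in $A$ *heavy* if it has more than $M/2$ centers, and *light* otherwise. Heavy components are nested, so some center $o$ belongs to all of them.

Put $\eta=1/(4k)$. For $s=0,-1,-2,\dots$, choose
$$x_0\in\Big[(1-\eta)\frac y2,\ \frac y2\Big],\qquad x_{s-1}\in\Big[(1-\eta)^2\frac{x_s}2,\ (1-\eta)\frac{x_s}2\Big],\qquad y_s=\frac{x_s}{32k^2},$$
so that no center's distance from $o$ lies in $[x_s-3y_s,\ x_s+3y_s]$. This is possible. Each allowed interval has the form $[(1-\eta)v,v]$, and the centers exclude a subset of length at most $6v/(32k)<\eta v$. Note that $2\le x_s/x_{s-1}\le3$.

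Let *ball $s$* be the closed ball of radius $x_s$ about $o$. Let *level $s$* consist of the centers in ball $s$ but not in ball $s-1$. We use three immediate facts.

- All centers of ball $0$ belong to $A$.
- A $y_s$-component, together with its neighborhood, lies wholly inside or wholly outside ball $s$. The same holds for ball $s-1$, because $y_s\le3y_{s-1}$.
- If a heavy $y_s$-component exists, it and its neighborhood $H_s$ lie within distance $2ky_s\le\eta x_s\le x_{s-1}$ of $o$. Otherwise we put $H_s=\emptyset$.

Define
$$E_s(r)=(k+1)F(\lfloor M/2\rfloor)\Phi(r)/y_s^p.$$
The induction hypothesis gives the following in round $r$.

> **(★)** Take any family of light $y_s$-components. The number of remaining points that are $y_s$-far or lie in their neighborhoods is at most $E_s(r)$ plus the demand of their centers of radius at most $y_s$.

Let $\sigma_s$ be the number of remaining points in ball $s$, minus the demand of the centers in ball $s$. This integer rises only when a center inside the ball picks a point outside it, and then it rises by one. A **push at level $s$** is a pick, in some round $r$, that raises $\sigma_s$ to a value above $E_s(r)$.

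**Lemma 6.** *The following hold during round $r$.*

*(a) Initially $\sigma_s\le E_s(q)$. If $\sigma_s>E_s(r)$, then a push at level $s$ has occurred.*

*(b) A push at level $s$ is made by a center of level $s$, and only if a heavy $y_s$-component exists.*

*(c) If $w$ distinct centers have pushed at level $s$, then*
$$\sigma_s+w(r-1)\le\sigma_{s-1}+E_s(r). \tag{3}$$

*Proof.* (a) Initially, the optimal assignment sends at least $\sigma_s$ points of ball $s$ to centers outside it. Each travels more than $y_s$, so $\sigma_s\le P/y_s^p$. The second claim follows because $E_s$ does not decrease during the run.

(b) Just after the push, apply (★) to the light components in ball $s$. Since $\sigma_s>E_s(r)$, some point of $H_s$ remains. Thus, if center $v$ picked the point $g$, then $d(v,g)\le d(v,o)+\eta x_s$. It follows that
$$x_s<d(o,g)\le2d(o,v)+\eta x_s,$$
and hence $d(o,v)>x_{s-1}$.

(c) The $y_s$-components in level $s$ are light. A center that has pushed at this level has radius greater than $y_s$ and demand at least $r-1$. Apply (★) to the points in ball $s$ but outside ball $s-1$, and subtract the demand of level $s$. This gives $\sigma_s-\sigma_{s-1}\le E_s(r)-w(r-1)$. ∎

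### 4.3 The speed of a cascade

Put $\rho_s(r)=(E_s(r)/r)^{1/p}$, which is proportional to $r^{-\kappa}/x_s$. Put $\zeta=1/(2000k^3)$.

**Lemma 7.** *If $r\ge4$, $s<0$ and $\rho_s(r)\le\zeta$, then there is no push at level $s+1$ in round $r$.*

*Proof.* Let $\theta=1/\ln2$, so that $2^\theta=\kappa\theta=e$. For all $s\le0$ and $r\ge4$, define
$$G_s(r)=(r-3)\big(8k^2\rho_s(r-3)\big)^\theta .$$
This is proportional to $(r-3)^{1-e}x_s^{-\theta}$. Therefore
$$r\big(8k^2\rho_s(r)\big)^\theta\le G_s(r)\le16r\big(8k^2\rho_s(r)\big)^\theta, \tag{4}$$
$$G_{s-1}(r)\le e(1-\eta)^{-3}G_s(r),\qquad G_s(r)-G_s(r+1)\ge\frac{e-1}{r-1}\,G_s(r). \tag{5}$$
The last inequality follows from $(1+\frac1{r-3})^{e-1}\ge1+\frac{e-1}{r-3}$ and $e<3$. We also have
$$\min\{E_s(r),\,kr\}\le\eta(r-1)+G_s(r). \tag{6}$$
Indeed, if $\rho_s(r)\le1/(8k)$, then $E_s(r)\le r/(8k)\le\eta(r-1)$. Otherwise (4) gives $G_s(r)\ge kr$.

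Set $K_s=0$ if level $s$ is empty, and $K_s=(1-\eta)^{-4}(K_{s-1}+1)$ otherwise. At most $k$ levels are nonempty, so $K_s\le k(1-\eta)^{-4k}\le4k$. We claim that, throughout every round $r\ge4$,
$$\sigma_s\le E_s(r)+K_sG_s(r). \tag{7}$$
Since $\sigma_s\le kr$, inequalities (6) and (7) together imply
$$\sigma_s\le\eta(r-1)+(K_s+1)G_s(r). \tag{8}$$

For an empty level, (7) follows from Lemma 6(a) and (b). This covers all sufficiently low levels. Now take a nonempty level $s$, assume (7) for level $s-1$, and suppose that (7) first fails for level $s$ in round $r$.

At the start of that round, $\sigma_s\le E_s(r)+K_sG_s(r+1)$. Each pick raises $\sigma_s$ by at most one, and each center picks once per round. So the number $w\ge1$ of distinct centers that have pushed at level $s$ by the moment of failure satisfies
$$w\ge K_s\big(G_s(r)-G_s(r+1)\big)\ge\frac{e-1}{r-1}K_sG_s(r).$$
Combining (3) with (8) for level $s-1$ gives
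$$K_sG_s(r)+(w-\eta)(r-1)<(K_{s-1}+1)G_{s-1}(r).$$
Since $w-\eta\ge(1-\eta)w$, the left side is at least $(1-\eta)eK_sG_s(r)$. By (5) and the definition of $K_s$, the right side is at most this quantity. The contradiction proves (7).

Finally, suppose $\rho_s(r)\le\zeta$. Then (4) and (8) give
$$\sigma_s\le\eta(r-1)+640k^3\zeta r<r-1$$
throughout round $r$. By (3), a push at level $s+1$ would require $\sigma_s>r-1$. ∎

The order of the centers has played no role so far. We need it only for the last three rounds.

**Lemma 8.** *Let $L=L(M)$ and $T=3L+1$. Throughout every round $r$,*
$$\sigma_0\le k(3^T/\zeta)^pE_0(r).$$

*Proof.* If $\rho_0(r)\ge\zeta3^{-T}$, this follows from $\sigma_0\le kr$. Otherwise $\rho_s(r')\le\zeta$ for all $-T\le s\le0$ and $r'\ge r$. By Lemma 7, the levels $-T+1,\dots,0$ have no push in any round $r'\ge\max\{r,4\}$.

By Lemma 6(a), it suffices to show that level $0$ has no push by the end of round $r$. We may therefore assume $r\le3$. Then $E_s(r')\le E_s(r)\le3\zeta<1$ for these levels and all $r'\ge r$.

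Suppose that level $0$ has a push. Just after the first push at a level $s>-T+1$, we have $\sigma_s\ge1$. By (3) and integrality, $\sigma_{s-1}\ge1$. So level $s-1$ has also had a push. That push was made by a different center, and was therefore strictly earlier.

The first pushes of these $T$ levels thus occur in increasing order of level, all within the last three rounds. Some $L+1$ consecutive levels $s,\dots,s+L$ have their first pushes in a single round.

If $L=\min\{\ell,M\}$, this is impossible. The pushers are $L+1$ centers of $A$ that appear in the order at strictly increasing distances from $o$.

For the linkage order, we have $y_{s+L}\ge2^Lx_s/(32k^2)\ge x_s$. By Lemma 6(b), a heavy $y_{s+L}$-component exists. It contains $o$, and therefore all of level $s$. It contains no center of level $s+L$. Hence level $s+L$ picks before level $s$ in every round, which is again a contradiction. ∎

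### 4.4 Completing the proofs

*Proof of Proposition 1.* Every point in the neighborhood of $A$ is $y_0$-far or lies in the neighborhood of a $y_0$-component contained in $A$. If no point of $H_0$ remains, (★) bounds the excess of $A$ by $E_0(r)$.

Otherwise, every center in ball $0$ has radius at most $2x_0\le y$. Count the points inside this ball using $\sigma_0$, and those outside it using (★). The excess is at most $\sigma_0+E_0(r)$.

In both cases, Lemma 8 and $y_0\ge y/(96k^2)$ bound the excess by
$$\Big(1+k\big(2000k^3\,3^{3L(M)+1}\big)^p\Big)(k+1)(96k^2)^p\,F(\lfloor M/2\rfloor)\,\frac{\Phi(r)}{y^p}.$$
Since $k\ge2$, this is at most $F(M)\Phi(r)/y^p$ when $c$ is a large enough absolute constant. ∎

*Proof of Theorem 2.* The number of remaining points always equals the total demand. Sum Proposition 1 over all $y$-components and add the $y$-far points. This shows that, in round $r$, the centers of radius greater than $y$ have total demand at most $(k+1)F(k)\Phi(r)/y^p$.

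A center about to pick in round $r$ has demand $r$. The $p$-th power of the distance of its pick is therefore at most $(k+1)F(k)\Phi(r)/r$. Since $p\kappa>1.88$, all picks together contribute at most
$$k(k+1)F(k)\,P\,q^{p\kappa-1}\sum_{r\ge1}r^{-p\kappa}\le3k(k+1)F(k)\,P\,q^{p\kappa-1}.$$
Now sum over the groups. Unpicked points go to nearest centers and contribute at most $\mathrm{OPT}(C)^p$. Unrolling the definition of $F$ gives
$$\mathrm{RR}(C)\le k^{O(\log k)}\,2^{O(\Lambda)}\,n^{\kappa-1/p}\,\mathrm{OPT}(C),\qquad \Lambda=\sum_{0\le i\le\log_2k}L(\lfloor k/2^i\rfloor).$$
For the linkage order, $\Lambda=O(\log^2k)$. This proves part 1.

For any other order, $\min\{\ell,M\}\le\sqrt{\ell M}$ gives $\Lambda=O(\sqrt{k\ell})$. For a uniformly random order, a union bound gives
$$\Pr[\ell\ge t]\le k\binom kt\frac1{t!}\le k\left(\frac{e^2k}{t^2}\right)^t.$$
At $t=\lceil k/\sqrt{\log k}\rceil$, this probability is $2^{-\Omega(k\sqrt{\log k})}$. Since always $\ell\le k$, we obtain $\mathbb E\,2^{O(\sqrt{k\ell})}=2^{o(k)}$. This proves part 2. ∎

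## 5 DISCUSSION

With logarithmically many centers in a general metric, the worst-case loss of round-robin fair assignment has exponent exactly $e\ln2-1/p$ in the number of points. The random order of FRAC$_{OE}$ already attains this exponent. It cannot be lowered by better orders, a better vanilla algorithm or the final recomputation of centers. The limitation belongs to round robin, since an optimal fair assignment to given centers can be found by minimum-cost flow.

Our instances are asymptotic and the constant in $k=O(\log n)$ is large, so they do not conflict with the experiments in [7]. Some restriction on $k$ is also necessary for the random order, because for $k=n$ and $p=1$ its ratio is $n^{1-o(1)}$ [4]. Two questions remain open: whether $k^{O(\log k)}$ in Theorem 2 can be replaced by a polynomial, and what the exponent is for Euclidean $k$-means.
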